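# Seeded Dual RL: Optimal Online Regret from a Replay Buffer and Unlabeled States

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual reinforcement learning (RL) regularizes the visitation of a policy toward a dataset. Online, that dataset is the agent's own replay buffer, so the regularizer opposes exploration. We show that a small addition turns this conservative objective into an exploration algorithm. We place unlabeled state-action pairs, called *seeds*, in the buffer and give them the largest possible value target. Suppose that the seed distribution covers one good policy with ratio $C$. For every realizable class of log-size $L$ that models the environment and the seeds, the resulting actor-critic has regret $\tilde O(\sqrt{CLT}+CLT/n)$ over $T$ episodes with $n$ seeds, up to horizon factors. We prove a lower bound that matches in $C$, $L$, $T$ and $n$. The guarantee needs no coverability, rank condition or resets, and each episode uses one likelihood fit and one convex program. In particular, a base policy that covers an optimal policy suffices for $\sqrt T$ regret. We also give model-free versions, a version for arbitrary unmodeled seed distributions, and an application to imitation from observations.

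## 1 Introduction

Many off-policy algorithms maximize return minus a divergence between the policy's visitation and the data. Sikchi et al. (2024), building on Nachum and Dai (2020), organized these methods under the name *dual RL*. They suggest running the same objectives online, with the replay buffer as the data. Their theory treats a fixed data distribution, and they leave changing reference distributions open.

The obstacle is exploration. Offline, conservatism lets an algorithm compete with any single policy that the data covers. Online, general guarantees usually combine optimism with a condition on *all* policies, such as coverability or low Bellman rank. We ask whether an online learner can keep both the conservative objective and the single-policy condition, and still attain the optimal regret.

Our *first* contribution is a positive answer. We seed the replay buffer with samples from a distribution $\nu$. The seeds carry no rewards or successor states, and the agent cannot reset to them. For any policy covered by $\nu$, the value credited to the seeds pays for the regularizer. The total credit collected by the policies actually played is bounded by a logarithmic potential. This gives $\sqrt T$ regret for any realizable finite model class (Section 4).

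*Second*, the same objective works without a model. One variant needs only density ratios to be realizable and places no modeling assumption on $\nu$ (Section 5).

*Third*, we determine how much the seeds are worth. Up to logarithms and horizon factors, the minimax regret is $\min\{T,\sqrt{CLT}+CLT/n\}$ (Section 6). Average regret $\varepsilon$ therefore takes order $1/\varepsilon$ unlabeled samples, whereas the hybrid methods in Table 1 use order $1/\varepsilon^2$ full offline transitions.

| Method | Side information | Structural condition | Regret |
|---|---|---|---|
| GOLF (Xie et al., 2023), GLOW (Amortila et al., 2024a) | none | coverability | $\sqrt T$ |
| Hy-Q (Song et al., 2023) | order $T$ transitions | bilinear rank | $\sqrt T$ |
| H2O (Amortila et al., 2024a) | order $T$ transitions | coverability | $\sqrt T$ |
| Collect data, then run offline RL (Uehara and Sun, 2022) | base policy | none | $T^{2/3}$ |
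| **Seeded Dual-Q** | order $\sqrt T$ seeds, or a base policy | none | $\sqrt T$ |

*Table 1: Side information is assumed to cover one comparator policy. Each row also needs its own function approximation assumption.*

## 2 Related Work

**Dual and Conservative Methods.** Our critic builds on the dual-Q objective (Nachum et al., 2019; Sikchi et al., 2024). ReCOIL, from the latter paper, mixes expert and replay data. For numerical stability it regresses $Q$ toward a large constant on expert samples, following Al-Hafez et al. (2023). That device suggested our seeds. Jiang and Huang (2020) and Zhan et al. (2022) prove offline guarantees for related objectives, and Liu et al. (2026) study the limits of partial coverage. Pairing a pessimistic critic with exponential weights is due to Xie et al. (2021). Van der Laan and Kallus (2026) evaluate policies from ratio realizability without Bellman completeness.

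**Exploration.** Fictitious transitions to a state of maximal value appear in R-max (Brafman and Tennenholtz, 2002) and, closest to our use, in the tabular method of Szita and Lőrincz (2008). Moulin et al. (2025) use such transitions in linear MDPs. Li et al. (2023) label prior data optimistically in experiments. Amortila et al. (2024b) compute policy covers with rewards of the form $\nu/(\text{visits}+\text{const}\cdot\nu)$, where $\nu$ covers all policies. Our potential argument is a relative of theirs. For contextual bandits, Zhu and Mineiro (2022) obtain $\sqrt T$ regret against policies covered by a base measure.

**Side Information.** Kakade and Langford (2002) assume resets to a covering distribution. Song et al. (2023), Amortila et al. (2024a) and Tan et al. (2025) replace optimism by large offline datasets. Sun et al. (2019) imitate from expert states. Without side information, exploration can be computationally harder than regression (Golowich et al., 2024). To our knowledge, $\sqrt T$ regret in general MDPs was not known under coverage of a single policy, whether by seeds or by a base policy.

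## 3 Preliminaries

We consider an episodic MDP with horizon $H$, initial state $s_1$, $A$ actions and rewards in $[0,1]$. States are partitioned into layers $1,\dots,H$. All sample spaces are finite, and no bound depends on the number of states. We write $x=(s,a)$ and $\langle m,g\rangle=\sum_x m(x)g(x)$, and we set $0/0=0$. Failure probabilities satisfy $\delta\le1/3$.

A policy $\pi$ has expected return $J(\pi)$ and visitation $d^\pi$, which has mass one on each layer. The learner plays $\pi_1,\dots,\pi_T$. Its regret against a comparator $\pi^*$ is
$$\mathrm{Reg}(\pi^*)=\sum_{t\le T}\big(J(\pi^*)-J(\pi_t)\big).$$
The *buffer measure* before episode $t$ is $N_t=\sum_{i<t}d^{\pi_i}$.

**Seeds.** A seed is a random tuple with one state-action pair from each layer. Its coordinates may be dependent. Let $\nu$ be the sum of its $H$ marginals. The learner receives $n$ independent seeds. For $C\ge1$, the *uncovered mass* of a policy is
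$$u_C(\pi)=\sum_x\big(d^\pi(x)-C\nu(x)\big)_+ .$$
We call $\pi$ *$C$-covered* if $u_C(\pi)=0$. If only states are available, attaching uniform actions multiplies $C$ by at most $A$.

**Value Functions and Bellman Operators.** Let $Q(s,\pi)=\sum_a\pi(a|s)Q(s,a)$ and $\mathcal T^\pi Q(x)=\mathbb E[r+Q(s',\pi)\mid x]$, with $Q=0$ after layer $H$. Put $B(x)=2(H-h+1)$ on layer $h$. All critics satisfy $0\le Q\le B$, so
$$0\le \mathcal T^\pi Q\le B-1. \tag{1}$$
Telescoping along an episode of $\pi^*$ gives
$$Q(s_1,\pi)+\langle d^{\pi^*},\mathcal T^\pi Q-Q\rangle=J(\pi^*)-\mathrm{Adv}(\pi^*,\pi,Q), \tag{2}$$
where $\mathrm{Adv}(\pi^*,\pi,Q)=\sum_s d^{\pi^*}(s)[Q(s,\pi^*)-Q(s,\pi)]$. This term vanishes when $\pi^*=\pi$.

### 3.1 Dual RL with a Replay Buffer

Write a candidate visitation as $wN_t$, with weights $w\ge0$. The Lagrangian of the flow constraints and the $\chi^2$ regularizer, up to scaling and a constant, are
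$$\Lambda_t(\pi,w,Q)=Q(s_1,\pi)+\langle N_t,w(\mathcal T^\pi Q-Q)\rangle,\qquad R_t(w)=\langle N_t,w^2\rangle .$$
Maximizing $\Lambda_t-\alpha R_t$ over $w$ gives the dual-Q objective with the replay buffer as its reference.

## 4 Seeded Dual-Q: Exploration from Unlabeled States

Assume $2C\le n\le T$. Set $b=2C/n$ and $\alpha=1/(2b)$, and restrict the weights to $0\le w\le b$. The seeded objective is
$$
F_t(\pi,w,Q)=Q(s_1,\pi)+\!\!\sum_{(x,r,s')\in\text{replay}}\!\!\Big[w(x)\big(r+Q(s',\pi)-Q(x)\big)-\alpha w(x)^2\Big]+\sum_{x\in\text{seeds}}w(x)\big(B(x)-Q(x)\big). \tag{3}
$$
The first two terms are ordinary dual-Q. The last treats each seed pair as a transition whose target is $B$.

> **Algorithm 1: Seeded Dual-Q**
>
> Let $\pi_1$ be uniform and $\eta=H^{-1}\sqrt{2\log A/T}$. For $t=1,\dots,T$:
> 1. Compute $Q_t\in\arg\min_{Q\in\mathcal Q}\max_{w\in\mathcal W}F_t(\pi_t,w,Q)$.
> 2. Play $\pi_t$ for one episode and add it to the replay buffer.
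> 3. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)\,e^{\eta Q_t(s,a)}$.

Our main theorem uses a finite class $\mathcal M$ of models that contains the truth. A model specifies the transitions, the rewards and the law of a seed. Let $\hat M_t$ maximize the likelihood of the seeds and the past episodes.

In *imagined replay*, we replace the two sums in (3) by their expectations in $\hat M_t$, with the past policies held fixed. We take $\mathcal W$ and $\mathcal Q$ to be all functions in the stated ranges. Step 1 is then a convex program.

**Theorem 1 (Regret of Seeded Dual-Q).** *Let $L=\log(|\mathcal M|/\delta)$. With probability at least $1-\delta$, Algorithm 1 with imagined replay satisfies, for every policy $\pi^*$,*
$$
\mathrm{Reg}(\pi^*)\le 8H^2n\log\Big(1+\frac Tn\Big)+\frac{136H^3CLT}{n}+H^2\sqrt{2T\log A}+2HT\,u_C(\pi^*). \tag{4}
$$

Surplus seeds can be discarded, so we use at most about $\sqrt{HCLT}$ of them. Against a $C$-covered policy, the regret with $n$ available seeds is then
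$$\tilde O\Big(H^{5/2}\sqrt{CLT}+H^3CLT/n\Big). \tag{5}$$
If the resulting seed count falls outside $[2C,T]$, then (5) follows from the trivial bound $HT$.

*Remarks.* (a) Given a base policy $\pi_0$, take its episodes as the seeds. Each model of the MDP then determines the seed law, so $L$ does not grow, and collecting the seeds costs regret at most $Hn$. Hence **$d^{\pi^*}\le Cd^{\pi_0}$ suffices for regret $\tilde O(H^{5/2}\sqrt{CLT})$ in any realizable finite model class.** (b) A known $\nu$ also adds nothing to $L$.

**Why Seeds Suffice.** Where the buffer is well filled, a policy with visitation $d$ has weights $w\approx d/N_t$. The regularizer charges it about $\alpha\sum_x d^2/N_t$, and the seeds credit it about $n\sum_x d\nu/N_t$. If $d\le C\nu$, the credit exceeds the charge. Playing the policy increases $\langle\nu,\log N_t\rangle$ by about $\sum_x d\nu/N_t$, so the credit collected over all episodes telescopes. The regularizer absorbs the estimation error of every other policy, which is why no condition on those policies is needed.

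## 5 Model-Free Learning and Arbitrary Seeds

We now use the observed samples in (3). Let $\Pi$ be a policy class. Call $N$ a *possible buffer* if it is a sum of at most $T$ visitations of policies in $\Pi$, or of mixtures of them. Define
$$w^\pi_N=\frac{d^\pi}{N+d^\pi/b},\qquad q_N=\frac{2n\nu}{2n\nu+N},\qquad Q^\pi_N=q_NB+(1-q_N)\mathcal T^\pi Q^\pi_N .$$
The weight $w^\pi_N$ is the density ratio $d^\pi/N$, smoothly clipped at $b$. The function $Q^\pi_N$ is defined by backward recursion. It is the value of $\pi$ when each step ends the episode with probability $q_N$ and pays $B$.

Let $\xi=(8T)^{-2}$. For compact classes, let $\Pi_\xi,\mathcal W_\xi,\mathcal Q_\xi$ be smallest internal $\xi$-covers. We use the supremum norm for functions and the largest $\ell_1$ distance over states for policies. Put $L=\log(2|\Pi_\xi||\mathcal W_\xi||\mathcal Q_\xi|/\delta)$.

**Theorem 2 (Model-free actor-critic).** *Let $\pi^*$ be $C$-covered, and let $\Pi$ contain every possible iterate of Algorithm 1. Suppose that $w^{\pi^*}_N\in\mathcal W$ and $Q^\pi_N\in\mathcal Q$ for all $\pi\in\Pi$ and all possible buffers $N$. Then (4) holds with probability at least $1-\delta$.*

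Bellman completeness is not required. For convex $\mathcal W$ and $\mathcal Q$, each episode solves one convex-concave problem.

The functions $Q^\pi_N$ depend on $\nu$. We can dispense with them by building critics out of weights:
$$\mathcal Q(\mathcal W)=\Big\{B\cdot\mathrm{clip}_{[0,1]}\Big(\frac{w(1-w'/b)-w'}{\xi}\Big):w,w'\in\mathcal W\Big\}.$$
For finite $\Pi$, the *greedy variant* first plays one uniformly random policy from $\Pi$. We count that episode as a mixture, so $N_2=|\Pi|^{-1}\sum_\pi d^\pi$. Afterwards it plays
$$\pi_t\in\arg\max_{\pi\in\Pi}\ \max_{w\in\mathcal W}\ \min_{Q\in\mathcal Q(\mathcal W)}F_t(\pi,w,Q).$$

**Theorem 3 (Arbitrary seed distributions).** *Let $\nu$ be arbitrary and unknown. Consider either of the following settings.*

*(a) $\mathcal W$ contains $w^\pi_N$ for all $\pi\in\Pi$ and all possible buffers. The objective is (3), and $L$ is as above.*

*(b) The MDP lies in a finite class $\mathcal M$, which need not describe the seeds. The replay sum is imagined, and the seed sum uses $n$ fresh seeds in each episode. In episode $t$, $\mathcal W$ consists of the functions $w^\pi_{N_t}$, $\pi\in\Pi$, computed in each model. Here $L=\log(4T|\mathcal M|^3|\Pi|^3/\delta)$.*

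*With probability at least $1-\delta$, the greedy variant satisfies, for every $C$-covered $\pi^*\in\Pi$,*
$$\mathrm{Reg}(\pi^*)=O\big(H^2n\log(T|\Pi|)+H^3CLT/n\big).$$

Balancing the terms gives regret $\tilde O(H^{5/2}\sqrt{CLT\log|\Pi|})$. Setting (a) uses mixture ratio realizability of the kind assumed for GLOW, but neither value realizability nor coverability. In setting (b), take $\Pi$ to contain an optimal policy of each model. Then sample access to *any* distribution that covers the true model's chosen policy gives $\sqrt T$ regret.

## 6 The Value of a Seed

Both terms of (5) are necessary.

**Theorem 4 (Lower bound).** *There is a universal $c>0$ with the following property. Let $C\ge2$, $T\ge k\ge1$, $n\ge1$ and $H\ge\lceil\log_2T\rceil+2$ be integers. There is a class of at most $\max\{C,4T\}^k$ models, each with a $C$-covered optimal policy, such that every algorithm given $n$ seeds has expected regret at least*
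$$c\,\min\Big\{T,\ \sqrt{CkT}+\frac{CkT}{n}\Big\}$$
*on some model in the class.*

Since $\log|\mathcal M|=\tilde O(k)$, Theorem 1 with $\delta=1/(3T)$ is minimax optimal in $C,L,T,n$, up to logarithms and powers of $H$. Additional seeds help until $n\approx\sqrt{CLT}$, and no further in the worst case.

## 7 Changing Rewards and Imitation from Observations

Suppose that an arbitrary reward function $r_t$ is revealed in episode $t$, and that the critic is computed with it. The learner still fits only the transitions and the seed law.

**Corollary 5.** *(a) Theorem 1 holds for the regret $\sum_t(J_{r_t}(\pi^*)-J_{r_t}(\pi_t))$, for any adaptively chosen rewards in $[0,1]$.*

*(b) Suppose that we have $n_E$ independent state sequences from an expert $\pi^E$, whose law is specified by the true model in $\mathcal M$. Let $\mathcal R$ be a finite class of state-based rewards, and put $\ell=\log(2|\mathcal R|/\delta)$. After $T$ reward-free episodes we can output a mixture policy $\bar\pi$ such that, with probability at least $1-2\delta$,*
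$$\max_{r\in\mathcal R}\big(J_r(\pi^E)-J_r(\bar\pi)\big)=\tilde O\Big(H\sqrt{\frac{\ell}{\min\{n_E,T\}}}+\frac{H^3AL}{n_E}+H^{5/2}\sqrt{\frac{AL}{T}}\Big).$$

The model complexity affects the number of demonstrations only through the $1/n_E$ term.

## 8 Conclusion

A growing replay buffer is a sound reference distribution for dual RL once it is seeded. The regularizer controls estimation error, and the seeds offset it on the policies with which we wish to compete. Together they bring the single-policy coverage guarantee of offline RL to online learning at the optimal rate in $T$.

## Appendix A. Limitations

We do not show that the powers of $H$ are optimal. The assumptions of Theorems 2 and 3(a) range over all possible buffers, which can force large classes. Theorems 1 and 3(b) avoid this by using a model. The convex program in Theorem 1 has one variable per state-action pair, so in large spaces it must be regarded as a planning oracle. The greedy variant is not convex in general. We do not determine the regret of unseeded dual RL after a warm start, and we report no experiments.

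## Appendix B. Proofs

Write $S(w,Q)=n\langle\nu,w(B-Q)\rangle\ge0$. Recall that $b\le1$.

### B.1 The regularizer absorbs the estimation error

**Lemma 1.** *Let $E=34H^3bL$. For imagined replay, and for the sample objective (3), with probability at least $1-\delta$ the following holds for all $t\le T$ and all $(\pi,w,Q)$ in the respective classes:*
$$\Lambda_t-2\alpha R_t+\tfrac12S-E\ \le\ F_t\ \le\ \Lambda_t+2S+E. \tag{6}$$

*Proof.* Call each seed and each episode a *unit*, and order the seeds first. Fix $(\pi,w,Q)$. Let $Z_i$ be the contribution of unit $i$ to (3), and let $\mathbb E_i$ be the true expectation given the earlier units. Then
$$Q(s_1,\pi)+\sum_i\mathbb E_iZ_i=\Lambda_t-\alpha R_t+S.$$

In an episode, each summand has absolute value at most $(2H+\frac12)w(x)$, because $\alpha w\le\frac12$. By Cauchy–Schwarz, $Z_i^2\le7H^3\sum_hw(x_h)^2$. For a seed, $0\le Z_i\le2H^2b$, so $Z_i^2\le2H^2bZ_i$. In both cases $|Z_i|\le3H^2b$. With $\theta=1/(14H^3b)$ we obtain
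$$\theta\sum_i\mathbb E_iZ_i^2\le\alpha R_t+\tfrac12S. \tag{7}$$

*Sample objective.* Since $|\theta Z_i|\le1$, we have $\mathbb E_ie^{\pm\theta Z_i}\le\exp(\pm\theta\mathbb E_iZ_i+\theta^2\mathbb E_iZ_i^2)$. Apply Ville's inequality for nonnegative supermartingales and a union bound over the covers. With probability at least $1-\delta$, for all $t$ and all triples in the covers,
$$\Big|\sum_i(Z_i-\mathbb E_iZ_i)\Big|\le\theta\sum_i\mathbb E_iZ_i^2+14H^3bL.$$
By (7), this gives (6) on the covers with error $14H^3bL$.

Moving each argument by $\xi$ changes a replay summand by at most $7H\xi$. It changes a seed summand, and $Q(s_1,\pi)$, by at most $3H\xi$. Each of the three expressions in (6) therefore moves by at most $16H^2T\xi$. The total loss is at most $H^2/T\le H^3bL$.

*Imagined replay.* Let $P_i^M$ be the conditional law of unit $i$ in model $M$, and let $P_i$ be the true one. Put $h_i(M)^2=\sum(\sqrt{P_i^M}-\sqrt{P_i})^2$. We use the standard likelihood argument. Since $\mathbb E_i\sqrt{P_i^M/P_i}=1-h_i(M)^2/2$, the process
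$$\prod_i\sqrt{P_i^M/P_i}\ e^{h_i(M)^2/2}$$
is a nonnegative supermartingale. With probability at least $1-\delta$ it stays below $e^L$ for every $M$. The likelihood of $\hat M_t$ is at least that of the truth, so $\sum_ih_i^2\le2L$, where $h_i=h_i(\hat M_t)$.

Write $\hat P_i=P_i^{\hat M_t}$, and use
$$\hat P_i-P_i=2\sqrt{P_i}\big(\sqrt{\hat P_i}-\sqrt{P_i}\big)+\big(\sqrt{\hat P_i}-\sqrt{P_i}\big)^2.$$
For every $(\pi,w,Q)$, Cauchy–Schwarz gives
$$|\hat{\mathbb E}_iZ_i-\mathbb E_iZ_i|\le2h_i\sqrt{\mathbb E_iZ_i^2}+3H^2b\,h_i^2\le\theta\,\mathbb E_iZ_i^2+17H^3b\,h_i^2 .$$
Summing over the units and applying (7) proves (6). ∎

### B.2 The seeds pay for the regularizer

**Lemma 2.** *Let $m=\min\{d^{\pi^*},C\nu\}$ and $w^*=m/(N_t+m/b)\in[0,b]$. If (6) holds at $(\pi,w^*,Q)$, then*
$$F_t(\pi,w^*,Q)\ge J(\pi^*)-\mathrm{Adv}(\pi^*,\pi,Q)-2Hu_C(\pi^*)-E.$$

*Proof.* Put $v=mw^*/b$, so that $m=N_tw^*+v$. Since $m\le C\nu$ and $b=2C/n$, we have $v\le n\nu w^*/2$. As $B-Q\ge0$, this gives $\frac12S\ge\langle v,B-Q\rangle$. Hence
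$$\Lambda_t+\tfrac12S\ \ge\ Q(s_1,\pi)+\langle m,\mathcal T^\pi Q-Q\rangle+\langle v,B-\mathcal T^\pi Q\rangle .$$
By (1), the last term is at least $\langle v,1\rangle$. Moreover,
$$2\alpha R_t(w^*)=\langle N_tw^*,w^*\rangle/b\le\langle m,w^*\rangle/b=\langle v,1\rangle,$$
so that term pays for the regularizer in (6). Replacing $m$ by $d^{\pi^*}$ costs at most $2Hu_C(\pi^*)$. Now apply (2). ∎

For a $C$-covered comparator, $w^*=w^{\pi^*}_{N_t}$.

### B.3 Proof of Theorems 1 and 2

**Lemma 3.** *Let $N'=N_t+d^\pi$ and $Q=Q^\pi_{N'}$. For every $0\le w\le1$,*
$$\Lambda_t(\pi,w,Q)+2S(w,Q)\le J(\pi)+4H\langle d^\pi,q_{N'}\rangle .$$

*Proof.* Backward induction gives $0\le Q\le B$. Write $q=q_{N'}$ and $G=B-\mathcal T^\pi Q\in[1,2H]$. Then $\mathcal T^\pi Q-Q=-qG$ and $B-Q=(1-q)G$. By (2),
$$Q(s_1,\pi)=J(\pi)+\langle d^\pi,qG\rangle.$$
The definition of $q$ gives $2n\nu(1-q)-N_tq=d^\pi q$. Therefore
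$$\Lambda_t+2S=Q(s_1,\pi)+\langle d^\pi,wqG\rangle=J(\pi)+\langle d^\pi,(1+w)qG\rangle ,$$
and $(1+w)G\le4H$. ∎

Work on the event of Lemma 1. In both theorems, $w^*\in\mathcal W$ and $Q^{\pi_t}_{N_{t+1}}\in\mathcal Q$. By the choice of $Q_t$,
$$F_t(\pi_t,w^*,Q_t)\le\max_{w\in\mathcal W}F_t\big(\pi_t,w,Q^{\pi_t}_{N_{t+1}}\big).$$
Apply Lemma 2 on the left. Apply (6) and Lemma 3 on the right. This yields
$$J(\pi^*)-J(\pi_t)\le4H\langle d^{\pi_t},q_{N_{t+1}}\rangle+\mathrm{Adv}(\pi^*,\pi_t,Q_t)+2E+2Hu_C(\pi^*). \tag{8}$$

For the first term, let $D_t=2n\nu+N_t$. Using $1-1/y\le\log y$ and then Jensen's inequality on each layer,
$$
\sum_{t\le T}\langle d^{\pi_t},q_{N_{t+1}}\rangle=2n\sum_{x:\nu(x)>0}\nu(x)\sum_{t\le T}\frac{D_{t+1}(x)-D_t(x)}{D_{t+1}(x)}\le2n\sum_{x:\nu(x)>0}\nu(x)\log\frac{D_{T+1}(x)}{2n\nu(x)}\le2nH\log\Big(1+\frac T{2n}\Big).
$$

For the second term, exponential weights with gains in $[0,2H]$ has regret at most $\eta^{-1}\log A+\eta TH^2/2$ on every gain sequence (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). This equals $H\sqrt{2T\log A}$ at each state. Since $d^{\pi^*}$ has mass $H$ and does not depend on $t$,
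$$\sum_{t\le T}\mathrm{Adv}(\pi^*,\pi_t,Q_t)\le H^2\sqrt{2T\log A}.$$
Finally, $2E=136H^3CL/n$. Summing (8) gives (4). ∎

### B.4 Proof of Theorem 3

**Lemma 4.** *Let $0\le w\le b$, and let $Q$ be the critic built from $w$ and $w'=w^\pi_{N_t}$ as in the definition of $\mathcal Q(\mathcal W)$. Then*
$$\Lambda_t(\pi,w,Q)+2S(w,Q)\le J(\pi)+4Hn\big\langle\nu,\min\{1,d^\pi/N_t\}\big\rangle+12H^2T\xi .$$

*Proof.* Write $d=d^\pi$ and $N=N_t$. By (2), $\Lambda_t-J(\pi)=\langle wN-d,\mathcal T^\pi Q-Q\rangle$. We claim that at every $x$,
$$(wN-d)(\mathcal T^\pi Q-Q)\le4H\xi N,\qquad w(B-Q)\le2H\big(\min\{1,d/N\}+2\xi\big). \tag{9}$$
Let $z=w(1-w'/b)-w'$. If $N=d=0$, then $z=w$, so either $Q=B$ or $w<\xi$, and (9) holds. Otherwise $z=(wN-d)/(N+d/b)$, and there are three cases.

- If $z\le0$, then $Q=0$ and $wN\le d$. The first product is nonpositive by (1), and $w\le\min\{1,d/N\}$.
- If $z\ge\xi$, then $Q=B$ and $wN>d$. The first product is nonpositive by (1), and the second is zero.
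- If $0<z<\xi$, then $d<wN\le bN$. Thus $0<wN-d<2\xi N$, which gives both bounds.

Sum (9), using $\langle N,1\rangle\le HT$, $\langle\nu,1\rangle=H$ and $n\le T$. ∎

In setting (a), Lemma 1 gives (6). In setting (b), apply the likelihood part of its proof to the episodes alone, and the sample part to the fresh seeds. Given the past, there are at most $(|\mathcal M||\Pi|)^3$ pairs $(w,Q)$. A union bound over $t$ then gives (6) with $E=48H^3bL$. In both settings, $\mathcal W$ contains the true $w^\pi_{N_t}$ for every $\pi\in\Pi$.

Fix $t\ge2$. Lemma 2 with $\pi=\pi^*$ shows that the max-min value is at least $J(\pi^*)-E$. Bound the same value from above by (6) and Lemma 4, applied to the maximizing policy and weight. We obtain
$$J(\pi^*)-J(\pi_t)\le4Hn\big\langle\nu,\min\{1,d^{\pi_t}/N_t\}\big\rangle+2E+H^2/T.$$
If $N_2(x)=0$, no policy in $\Pi$ visits $x$, and $x$ contributes nothing. Otherwise $N_{T+1}(x)\le T|\Pi|N_2(x)$, and at $x$,
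$$\sum_{t=2}^T\min\Big\{1,\frac{d^{\pi_t}}{N_t}\Big\}\le2\sum_{t=2}^T\frac{d^{\pi_t}}{N_{t+1}}\le2\log(T|\Pi|).$$
The first episode costs at most $H$. The regret is therefore at most $H+H^2+8H^2n\log(T|\Pi|)+2ET$. ∎

### B.5 Proof of Theorem 4

We construct one class for each term and take the class with the larger bound. Unused layers carry zero reward. On them, $\nu$ is the visitation of the optimal policy.

*The term $\sqrt{CkT}$.* The initial state leads to one of $k$ uniformly random contexts, each of which is a $C$-armed bandit. Seeds are episodes of the uniform policy with the rewards removed. They cover every policy with ratio $C$ and reveal nothing about the model.

Let $m=\lfloor T/k\rfloor$. Auer et al. (2002, proof of Theorem 5.1) give $C$ Bernoulli bandits such that, under the uniform prior, every learner has expected regret $\Omega(\min\{m,\sqrt{Cm}\})$ in $m$ rounds against the arm of highest mean. Draw one of them independently for each context. This gives $C^k$ models.

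The context sequence is independent of the model and of the learner. A given context appears at least $m$ times with probability at least $1/2$, because a binomial median is at least the floor of its mean. Condition on the context sequence and on the other bandits, and apply the bound to the first $m$ visits. Summing over the contexts gives regret $\Omega(\min\{T,\sqrt{CkT}\})$.

*The term $CkT/n$.* Let $p=\min\{1/k,C/(2n)\}$ and $D=\lceil\log_2T\rceil+1$. Regardless of the first action, the agent enters each of $k$ binary trees with probability $p$. Otherwise it enters a zero-reward chain. In each tree it makes $D$ choices, and one hidden action sequence pays 1. There are $2^{kD}\le(4T)^k$ models, on which we put the uniform prior.

For each tree, a seed follows that tree's hidden path with probability $p/C$. With the remaining probability it follows the chain. Outside the trees, the seeds and the optimal policy use the same fixed action. The optimal policy is then $C$-covered.

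With probability at least $1-np/C\ge1/2$, no seed enters tree $j$. Condition on this event, which leaves the hidden path of tree $j$ uniform. Until that path is first found, the learner behaves as it would if tree $j$ paid nothing. That run is independent of the hidden path and tries at most $T\le2^D/2$ paths.

Hence each episode enters tree $j$ and earns nothing with conditional probability at least $p/2$. The optimal policy earns 1 whenever it enters a tree. The expected regret is therefore at least
$$\frac{kTp}4=\frac T4\min\Big\{1,\frac{Ck}{2n}\Big\}.\qquad∎$$

### B.6 Proof of Corollary 5

(a) The likelihood event in Lemma 1 does not involve the reward, and it implies (6) for all rewards simultaneously. Lemmas 2 and 3 concern a single episode, so (8) holds with $r_t$. The two summation bounds that follow (8) do not depend on the rewards.

(b) Attach uniform actions to the expert's states and use them as seeds. The expert is then $A$-covered. Let $\hat J_E(r)$ be the average return of the demonstrations, and define
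$$g_t(r)=\hat J_E(r)-\sum_hr(s_{t,h})\in[-H,H].$$
Let $r_t$ be the mean reward of exponential weights over $\mathcal R$ with gains $g_1,\dots,g_{t-1}$. For every $r\in\mathcal R$,
$$\sum_tg_t(r)\le\sum_tg_t(r_t)+O(H\sqrt{T\ell}).$$

Two estimates hold together with probability at least $1-\delta$. By Hoeffding's inequality, $|\hat J_E(r)-J_r(\pi^E)|=O(H\sqrt{\ell/n_E})$ on $\mathcal R$, and hence on its convex hull. By Azuma's inequality, the summed observed returns are within $O(H\sqrt{T\ell})$ of their conditional means, both for each $r\in\mathcal R$ and for the predictable sequence $r_t$. Therefore
$$\sum_t\big(J_r(\pi^E)-J_r(\pi_t)\big)\le\sum_t\big(J_{r_t}(\pi^E)-J_{r_t}(\pi_t)\big)+O\big(H\sqrt{T\ell}+HT\sqrt{\ell/n_E}\big).$$
Bound the sum on the right by part (a) and (5), divide by $T$, and let $\bar\pi$ be the uniform mixture of $\pi_1,\dots,\pi_T$. ∎
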